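# One Hidden Variable: Adding Equations between LF Objects to Cocon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cocon is a dependent type theory with recursion over higher-order abstract syntax. Pientka et al. prove that each of its well-typed computations reaches a weak head normal form and is definitionally equal to it. We ask which equations between LF objects can be added to definitional equality, leaving reduction unchanged, without losing this theorem. Truth is not enough: the equation saying that x is the only variable of the context x:tm yields a looping term and undecidable conversion.

We give two exact criteria. They apply to fully annotated Cocon with its recursor over untyped λ-terms, and to equations whose unknowns are LF contexts, LF objects, or parameters of type tm. Equations built from LF syntax alone preserve the theorem if and only if they stay true when parameters may also denote some fixed closed term. Once the recursor treats parameters as variables, equations between arbitrary programs preserve it if and only if they stay true when every context contains one hidden variable. In this second setting there is thus a greatest normalizing extension, and it contains every true equation whose unknown objects all live over context variables. We do not claim decidable conversion for these extensions.

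## 1 Introduction

The logical framework LF [8] represents the binders of an object language by its own functions. For the untyped λ-calculus, one type tm and two constants suffice:

```
lam : (tm → tm) → tm.
app : tm → tm → tm.
```

Cocon, due to Pientka et al. [15, 16], surrounds LF with a Martin-Löf type theory. An LF term M and its context Ψ form a value ⌈Ψ ⊢ M⌉. Programs recurse over such values, and a closure ⌊t⌋_σ returns the result of a program t to LF under a substitution σ. The main theorem of [15] is normalization with subject reduction:

> **(N)** If Γ ⊢ t : τ, then t reduces to a weak head normal form w, and Γ ⊢ t ≡ w : τ.

The definitional equality of Cocon contains the laws of LF substitution, but no law on how programs interact with substitution. The appendix of [15] therefore proves by hand that a translation commutes with substitution, and transports derivations along that proof. We ask how many such equations can be made definitional before (N) fails.

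### 1.1 True Equations – Harmless and Fatal

The substitution lemma for a program f reads

  (Sub)  f ψ ⌈ψ ⊢ ⌊m⌋_{wk, ⌊v⌋}⌉ = ⌈ψ ⊢ ⌊f (ψ, x:tm) m⌋_{wk, ⌊f ψ v⌋}⌉.

We will see that it can be added whenever it is true, however complicated the closed program f is.

Much simpler equations cannot. The parameter type ⌈Ψ ⊢# tm⌉ classifies the variables of Ψ. For p : ⌈x:tm ⊢# tm⌉, consider

  (One)  ⌈x ⊢ ⌊p⌋_x⌉ = ⌈x ⊢ x⌉,

  (Lam)  ⌈x ⊢ ⌊p⌋_{lam λy.x}⌉ = ⌈x ⊢ lam λy.⌊p⌋_x⌉.

Both are true, because the only closed value of p is x. But (N) covers open terms, and a hypothesis e : ⌈· ⊢# tm⌉ supplies a variable of the empty context. If we weaken e and use it for p, then (One) gives ⌊e⌋ ≡ x. The left side does not mention x, so substitution makes all terms equal. Large elimination then identifies a type with its own function space.

Equation (Lam) gives ⌊e⌋ ≡ lam λy.⌊e⌋. A recursor unfolds this cycle in ever longer contexts, so we obtain an infinite sequence of types, each defined from the next. This still produces a loop, by Yablo's paradox [20].

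### 1.2 Towards a Stronger Definitional Equality

Coq Modulo Theory [18, 19, 11] adds first-order theories such as Presburger arithmetic to conversion. Allais et al. [1] add monoid and functor laws for lists. These works give sufficient conditions for good behaviour. In the other direction, equality reflection and the η-law of the empty type are known to misbehave under false hypotheses [12]. We are not aware of an earlier condition that is both necessary and sufficient, for Cocon or for these systems.

### 1.3 One Variable Makes the Difference

The hypothesis e turns out to account for every failure in the classes of equations that we consider. It forces a model to give ⌊e⌋ some value, which we call the *default*. The default may be a closed term. It may also be a new constant • that the recursor treats as a variable, and that behaves like a hidden variable shared by all contexts. We show that (N) holds as soon as the equations are true for one choice of default, and we prove two converses.

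### 1.4 Outline of the Technical Development

Sec. 2 fixes the calculus, and Sec. 3 gives some elementary properties. Sec. 4 defines reduction and constructs the two looping terms. Sec. 5 builds a model for each default and obtains termination. Subject reduction needs a separate argument, because a neutral term may now be equal to a constructor. We give it in Sec. 6 and derive the exact criteria in Sec. 7.

**Summary of Contributions.** With the conventions of Sec. 2, we prove the following.

- Any set of equations at contextual types that holds for a common default preserves (N) (Theorem 6.3).
- For *pure* equations, built from LF syntax alone, the existence of a closed default is necessary and sufficient (Theorem 7.1).
- Suppose the variable branch of the recursor also applies to parameters. Then for *first-order* equations between arbitrary programs, truth with the default • is necessary and sufficient (Theorem 7.2). Any further true first-order equation destroys normalization and decidability of conversion (Theorem 7.3).

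## 2 Cocon with Equations

### 2.1 Syntax and Typing

We use the signature that [15] fixes for its metatheory, so LF types are simple types.

```
LF types          A, B ::= tm | A → B
LF terms          M, N ::= x | app | lam | λx.M | M N | ⌊t⌋_σ
LF contexts       Ψ, Φ ::= · | ψ | Ψ, x:A
LF substitutions  σ    ::= · | wk_ψ | σ, M
Contextual types  T    ::= Ψ ⊢ A | Ψ ⊢# A
Computations      t, τ ::= U_k | ⌈T⌉ | (y:τ) ⇒ τ' | (ψ:tm_ctx) ⇒ τ
                         | y | fn y ⇒ t | t s | ⌈Ψ ⊢ M⌉ | rec Ψ t
```

The schema tm_ctx classifies the LF contexts whose declarations all have type tm. Functions may take such a context as an argument, but no computation returns one. A context is *concrete* if it does not begin with a context variable.

We keep weakenings expanded. The weakening from Φ to an extension of Φ is · or wk_ψ, matching the head of Φ, followed by the variables that Φ declares. Substituting a context for ψ expands wk_ψ accordingly. The substitution · maps the empty context into any context. We write [σ]M for LF substitution and {θ}t for computation-level substitution. We omit identity substitutions, a leading ·, and evident contexts in boxes.

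We have U_k : U_{k+1}, and a function type lives in the larger universe of its two parts. The type ⌈T⌉ belongs to every universe, and tm_ctx is a domain at every level. A box ⌈Ψ ⊢ M⌉ has type ⌈Ψ ⊢ A⌉ if Γ; Ψ ⊢ M : A. If t has type ⌈Φ ⊢ A⌉ or ⌈Φ ⊢# A⌉ and σ maps Φ to Ψ, then Γ; Ψ ⊢ ⌊t⌋_σ : A. In particular, computations have no free LF variables.

A box has type ⌈Ψ ⊢# A⌉ if Γ; Ψ ⊢# M : A. This means that M is definitionally equal either to a variable of type A, or to ⌊t⌋_σ for some t : ⌈Φ ⊢# A⌉ and some weakening σ.

A recursor rec Ψ t carries an invariant τ(ψ, y), where ψ : tm_ctx and y : ⌈ψ ⊢ tm⌉, and has type τ(Ψ, t). It also carries three branches:

```
ψ, p:⌈ψ ⊢# tm⌉                           ⊢ t_v   : τ(ψ, ⌈⌊p⌋⌉)
ψ, m,n:⌈ψ ⊢ tm⌉, f_m:τ(ψ,m), f_n:τ(ψ,n)  ⊢ t_app : τ(ψ, ⌈app ⌊m⌋ ⌊n⌋⌉)
ψ, m:⌈ψ,x:tm ⊢ tm⌉, f_m:τ((ψ,x:tm),m)    ⊢ t_lam : τ(ψ, ⌈lam λx.⌊m⌋⌉)
```

*Conventions.* Unlike [15], we take terms to be fully annotated. Functions, applications, LF abstractions, boxes and closures carry their types, although we do not print them. Each rule has the typing judgments that it presupposes among its premises. We omit the recursor over parameter types, for which [15] gives no computation rules, and the recursor over contexts of [16].

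### 2.2 Definitional Equality

Definitional equality is the typed congruence generated by βη for LF, by β for computations, and by the following equations. Square brackets instantiate the variables of a branch.

```
⌊⌈Φ ⊢ M⌉⌋_σ       ≡ [σ]M
⌈Ψ ⊢ ⌊t⌋⌉         ≡ t                      at type ⌈Ψ ⊢ A⌉
rec Ψ ⌈x⌉         ≡ t_v[Ψ, ⌈x⌉]
rec Ψ ⌈app M N⌉   ≡ t_app[Ψ, ⌈M⌉, ⌈N⌉, rec Ψ ⌈M⌉, rec Ψ ⌈N⌉]
rec Ψ ⌈lam λx.M⌉  ≡ t_lam[Ψ, ⌈M⌉, rec (Ψ,x:tm) ⌈M⌉]
```

We call this calculus Cocon. The calculus Cocon# has the additional rule

  (Var)  rec Ψ ⌈M⌉ ≡ t_v[Ψ, ⌈M⌉] whenever Γ; Ψ ⊢# M : tm.

This is not among the formal rules of [15]. The appendix of that paper uses it, however, when it closes the parameter case of its substitution lemma by reflexivity.

### 2.3 Equations

**Definition 2.1.** An *equation* Δ ⊢ s = t : ⌈T⌉ consists of two computations of the same contextual type, well typed in the base calculus under consideration.

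1. It is *first-order* if Δ declares only context variables and variables of types ⌈Ψ ⊢ A⌉ or ⌈Ψ ⊢# tm⌉. Variables of the last kind are *parameters*. There is no restriction on A, or on the programs s and t.
2. It is *pure* if it is first-order and s and t are boxes in which every closure unboxes a variable of Δ.

A *theory* is Cocon + E or Cocon# + E, for an arbitrary set E of equations. It adds Γ ⊢ {θ}s ≡ {θ}t : {θ}⌈T⌉ for each equation in E and each Γ ⊢ θ : Δ.

## 3 Elementary Properties of Definitional Equality

The added rules are closed under substitution and introduce no new typing rule. Hence the usual inductions give weakening, substitution, functionality, context conversion and inversion of typing for every theory. Both sides of a derivable equality are well typed.

We fix the following notation:

  ι = ⌈· ⊢ tm⌉,  I = lam λx.x,  J = app I I,  Γ_e = (e : ⌈· ⊢# tm⌉),  • = ⌊e⌋_·.

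A *tree* is built from variables of type tm and • by the constructors app M N and lam λx.M. A *disagreement* of two trees is a pair of subtrees at the same position that have different roots and the same constructors above them. A theory *collapses* if it derives Γ_e; · ⊢ I ≡ J : tm.

**Lemma 3.1 (Decomposition).** In every theory, for Ψ of schema tm_ctx:

1. If Γ; Ψ ⊢ app M N ≡ app M′ N′ : tm, then M ≡ M′ and N ≡ N′. If Γ; Ψ ⊢ lam λx.M ≡ lam λx.M′ : tm, then M ≡ M′ in Ψ, x:tm.
2. If two trees are derivably equal in Γ_e; Ψ, then so are the two sides of each of their disagreements.
3. If such a disagreement exists, and either the theory has (Var) or neither side is •, then the theory collapses.

*Proof.* For (1), apply the recursors that return m or n in the app branch, or m in the lam branch, and ⌈I⌉ elsewhere. Part (2) follows by induction on the position.

For (3), suppose first that one side is a variable x and the other is a different variable or •. Then substitute I for x. In every case the two sides now select different branches of a recursor, where • selects the variable branch by (Var). Apply a recursor with invariant ι that returns ⌈I⌉ in one of these branches and ⌈J⌉ in the other. ∎

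Equations at other contextual types reduce to equations between trees, by an encoding in the style of Statman [17]. Fix a fresh variable z:tm. Define down_A : A → tm and up_A : tm → A to be the identity when A = tm, and put

  down_{A→B} f = lam λx. down_B (f (up_A x)),

  up_{A→B} n = λy. up_B (app (app z n) (down_A y)).

Let Ψ* be Ψ with every declared type changed to tm and with z appended. For M of type A in Ψ, let M* be down_A applied to the result of replacing each declared variable x:B of M by up_B x. Then M* has type tm in Ψ*.

**Lemma 3.2 (Encoding).** For concrete Ψ and fixed A, the map M ↦ M* is injective on βη-classes of closure-free terms. This remains true with an extra constant of type tm.

*Proof.* Take M in η-long normal form. Normalizing M* keeps the constants and turns each remaining abstraction into a lam. It turns each application of a variable to arguments into nested terms app (app z _) _. The variable z occurs nowhere else, so these terms can be told apart from genuine uses of app. The type determines where an abstraction is expected. Hence M is recovered from M* by recursion. ∎

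The *encoding* of an equation s = t is ⌈Ψ* ⊢ ⌊s⌋\*⌉ = ⌈Ψ* ⊢ ⌊t⌋\*⌉. It follows from s = t by congruence. The encoding of a pure equation is pure once its two outer closures are contracted.

## 4 Weak Head Reduction

We give the reduction of [15] in small steps. We complete it for LF heads of function type, and for lam M where M need not be an abstraction. The evaluation contexts are

  K ::= [ ] | K s | rec Ψ K | rec Ψ ⌈L⌉,    L ::= [ ] | L N | ⌊K⌋_σ.

A step t → t′ contracts one of the following in an evaluation context: a β-redex of either layer, a closure of a box, or a recursor applied to ⌈x⌉, ⌈app M N⌉ or ⌈lam M⌉. In the last case the body is M x. Reduction is deterministic, is stable under LF substitution, and does not depend on E.

Neutral computations are

  n ::= y | n s | rec Ψ n | rec Ψ ⌈⌊n⌋_σ N₁ … N_j⌉.

We call ⌊n⌋_σ N₁ … N_j a *stuck closure*. A *weak head normal form* (whnf) is a neutral computation, a function, a box, a universe, a boxed type or a function type.

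**Lemma 4.1 (Looping from a Collapse).** If a theory collapses, some well-typed computation reduces forever.

*Proof.* A recursor with invariant U₀ sends ⌈I⌉ to ι and ⌈J⌉ to ι ⇒ ι. So Γ_e ⊢ ι ≡ (ι ⇒ ι) : U₀. For ω = fn y ⇒ y y we obtain Γ_e ⊢ ω ω : ι, and ω ω → ω ω. ∎

**Lemma 4.2 (Looping from a Cycle).** Suppose a theory derives Γ_e; · ⊢ • ≡ N : tm, where the tree N contains • as a proper subtree. Then some well-typed computation reduces forever.

*Proof.* Let π be the path from the root of N to an occurrence of •, and let ℓ ≥ 1 be its length. Write Ψ⁺ for Ψ extended by one tm declaration for each binder on π. Put

  X = (φ:tm_ctx) ⇒ ⌈φ ⊢ tm⌉ ⇒ U₀.

For D : X, write D[k] for D applied to the context of k and to k. By case analysis we define F : X ⇒ X such that

  (F D)[⌈app M M′⌉] ≡ D[⌈M⌉],

  (F D)[⌈lam λx.M⌉] ≡ (k:ι) ⇒ D[k] ⇒ ι.

Its variable branch returns ι.

*The sequence of types.* Define G₁, …, G_ℓ of type (ψ:tm_ctx) ⇒ ⌈ψ ⊢ tm⌉ ⇒ X by simultaneous recursion. If its argument has the constructor that π meets at step i, then G_i calls G_{i+1} on the child that π selects. Here G_{ℓ+1} means G₁ followed by F. In all other cases G_i returns a fixed element of X. One recursor implements all the G_i, using an extra argument of type ι that codes i.

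Put D_ψ = G₁ ψ ⌈•⌉. Applying the substitution · shows that • ≡ N holds in every LF context. Unfolding G₁ along π therefore gives D_ψ ≡ F D_{ψ⁺}. Writing

  Y_ψ = (k:ι) ⇒ D_{ψ⁺}[k] ⇒ ι,

we have

  D_ψ[⌈app M M′⌉] ≡ D_{ψ⁺}[⌈M⌉],    D_ψ[⌈lam λx.M⌉] ≡ Y_ψ.    (∗)

If ι is read as falsity, Y_ψ says that all later members of the sequence are false.

*The term.* Write suc k for ⌈app ⌊k⌋ I⌉. For y : Y_ψ, put y′ = fn k ⇒ y (suc k). By (∗), y′ has type Y_{ψ⁺}, which equals D_{ψ⁺}[⌈I⌉]. Hence

  r = fn ψ ⇒ fn y ⇒ y ⌈I⌉ y′

has type (ψ:tm_ctx) ⇒ Y_ψ ⇒ ι.

Let g k be the recursor on k with invariant (ψ:tm_ctx) ⇒ D_ψ[k] ⇒ ι and branches

  t_v = fn ψ ⇒ fn y ⇒ ⌈I⌉,    t_app = fn ψ ⇒ f_m ψ⁺,    t_lam = r.

These are well typed by (∗), without using (Var). Put

  Ψ₀ = ·,  Ψ_{j+1} = Ψ_j⁺,  y₀ = fn k ⇒ g k Ψ₁,  y_{j+1} = y_j′.

Then Γ_e ⊢ r Ψ₀ y₀ : ι. For every j,

```
r Ψ_j y_j  →⁺  y_j ⌈I⌉ y_{j+1}
           →*  g (suc^j ⌈I⌉) Ψ₁ y_{j+1}
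           →*  r Ψ_{j+1} y_{j+1}
```

where the last line takes the app branch j times and then the lam branch. ∎

## 5 Kripke-style Model with a Default

We work in ZFC with Grothendieck universes V₀ ∈ V₁ ∈ ⋯, each containing ℕ. As usual for annotated syntax, an interpretation is a partial function on raw terms that commutes with substitution. Its definedness on well-typed terms is part of soundness.

### 5.1 Values

A *default* d is either a closed, closure-free LF term of type tm, or a new LF constant of type tm, which we again write •. For concrete Ψ we define two sets.

- Tm(Ψ, A) consists of the closure-free terms of type A in Ψ, modulo βη. The constant • is available exactly when d = •.
- Par(Ψ, A) ⊆ Tm(Ψ, A) consists of the variables of type A and the constant function λx₁…x_j.d of type A.

Both sets are nonempty. If Ψ has schema tm_ctx, the normal forms in Tm(Ψ, tm) are trees.

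An environment ρ maps context variables to concrete contexts of schema tm_ctx, and other variables to values. The values of ⌈Ψ ⊢ A⌉ and ⌈Ψ ⊢# A⌉ are Tm(Ψρ, A) and Par(Ψρ, A). An LF term denotes the result of replacing each closure by the value of its computation under the denoted substitution. Function types denote full dependent products. The recursor denotes structural recursion on trees, with • sent to the variable branch.

The *standard model* 𝒮 is obtained by omitting the default altogether and interpreting U_k by V_k. There Par contains only variables and may be empty. We call an equation *true* if its sides agree in 𝒮 under every environment.

The model ℳ_d keeps the default, admits only nonempty types, and equips each type with realizers. We define these next.

### 5.2 Realizability for LF

Suppose d = •. A stuck closure is *bare* if it unboxes at a parameter type ⌈Φ ⊢# tm⌉, its substitution has no entries after the head, and it has no arguments. In the model we allow one extra reduction step: a recursor on a bare closure takes its variable branch, and no longer counts as neutral. For other defaults, no closure counts as bare.

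Let Φ be concrete and of schema tm_ctx. We relate raw LF terms M, whose free LF variables lie in Φ, to values v ∈ Tm(Φ, A). At type tm we define M ⊩_Φ v by induction on v. It holds if M reduces to one of the following:

1. a variable x, where v = x;
2. app M₁ M₂, where v = app v₁ v₂ and M_i ⊩_Φ v_i;
3. lam M′, where v = lam λx.v′ and M′ x ⊩_{Φ,x} v′;
4. a stuck closure, where v = • if the closure is bare, and v is arbitrary otherwise.

At type A → B, M ⊩_Φ v means that N ⊩_{Φ′} w implies M N ⊩_{Φ′} v w, for every extension Φ′ of Φ by tm declarations. Substitutions are related entrywise, written σ ⊩_Φ ς. Their heads play no role in reduction and are ignored.

**Lemma 5.1 (Properties of LF Realizability).**

1. The relation is closed under renaming, under extension of Φ, and under expansion along →.
2. A stuck closure that is not bare realizes every value of every type.
3. If M ⊩_Ψ v at type tm and σ ⊩_Φ ς, then [σ]M ⊩_Φ [ς]v.

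*Proof.* Part (1) is by induction on the type, and at tm on v. Part (2) is by induction on the type.

For (3), use induction on v and stability of reduction under σ. In clause 1, [σ]M reduces to the entry of σ for x, and we apply (1). Clauses 2 and 3 follow from the induction hypothesis, after extending both substitutions by x in clause 3. In clause 4, the closure stays stuck and is bare exactly if it was before, and [ς]• = •. ∎

### 5.3 Realizability for Computations

A *candidate* is a nonempty set X with a relation t ⊩ a between raw computations and elements of X, such that:

- every realizer reduces to a whnf;
- every neutral computation realizes every element;
- the relation is closed under expansion along →.

In ℳ_d, types denote candidates.

- **Universes.** The elements of U_k are the candidates whose set lies in V_k. Every computation with a whnf realizes every element.
- **Function types.** We put t ⊩ f if t has a whnf and s ⊩ a implies t s ⊩ f(a). Over tm_ctx, a context of length j is realized by any LF context with j explicit tm declarations, whatever its head.
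- **Contextual types.** We put t ⊩ v if t reduces to a neutral computation, or to a box ⌈Ψ ⊢ M⌉ with the declarations of the type such that σ ⊩_Φ ς always implies [σ]M ⊩_Φ [ς]v.

Each clause defines a candidate.

An equation *holds* in ℳ_d if its sides agree under every environment. We say that ℳ_d *is a model* of a theory if all its equations hold there, and d = • in case the theory has (Var).

**Theorem 5.2 (Fundamental Theorem).** Let ℳ_d be a model of the theory, and let ρ be an environment for Γ.

1. Well-typed terms have values in their types, and definitionally equal terms have equal values.
2. If Γ ⊢ t : τ and θ realizes ρ, then {θ}t ⊩ ⟦t⟧ρ.
3. If Γ; Ψ ⊢ M : A, θ realizes ρ, and σ ⊩_Φ ς, then [σ]{θ}M ⊩_Φ [ς]⟦M⟧ρ.

Part (1) also holds in 𝒮 for every theory whose equations are true.

*Proof.* We use induction on derivations. We treat the base calculus first, so that the sides of the equations have values.

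For (1), the LF equations hold because values are βη-classes. The β and recursor equations hold by definition. Weakening preserves Par, so a term with Γ; Ψ ⊢# M : A has its value in Par. This validates (Var) in 𝒮 and in ℳ_•. Instances of E hold by assumption.

For (2) and (3), conversion is handled by (1), since equal types denote the same candidate. Variables and applications are immediate. Abstractions of both layers use closure under expansion. Type formers are in whnf, and a box is handled by (3). The constants app and lam satisfy clauses 2 and 3, where for lam we apply its argument to a fresh variable. Two cases remain.

*Case* ⌊t⌋_{σ′}. By the induction hypothesis, {θ}t realizes a value v, and [σ]{θ}σ′ realizes the corresponding substitution. If {θ}t reduces to a box, we use the defining property of that box and expansion. Otherwise the closure reduces to a stuck closure. If this is not bare, Lemma 5.1(2) applies. If it is bare, then v ∈ Par(·, tm) = {•}, as clause 4 requires.

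*Case* rec Ψ t. If {θ}t reduces to a neutral computation, so does the recursor. Otherwise it reduces to a box ⌈M⌉, and the identity substitution gives M ⊩ v. We show by induction on v, for all contexts and all M ⊩ v, that the recursor on ⌈M⌉ realizes its value at v.

In clauses 1–3 the recursor reduces to a branch. The boxed variable or subterms realize their values by Lemma 5.1(3), and the recursive calls do so by the inner induction hypothesis. The outer induction hypothesis for the branch and expansion give the claim. A bare closure is treated like a variable, with v = •. On any other stuck closure the recursor is neutral. ∎

**Corollary 5.3 (Termination).** If ℳ_d is a model of the theory, every well-typed computation reduces to a whnf.

*Proof.* Every context Γ has an environment: send context variables to the empty context, and choose the other values in turn from nonempty sets. The identity substitution realizes this environment. So each well-typed computation is a realizer and has a whnf.

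When d = •, this refers to reduction with the extra step. At the first such step the term is neutral in the sense of Sec. 4, so the original reduction also ends in a whnf. ∎

## 6 Injectivity and Subject Reduction

With added equations, equal types can have whnfs of different shapes, so we cannot prove injectivity by comparing whnfs. Instead we attach to each type a tag that records how it was formed, and show that equality preserves tags. The construction is Coquand's gluing model [4], with predicates that are inhabited at every term.

Write τ ≈ τ′ for the equivalence relation generated by definitional equality at any universe. The schema tm_ctx is related only to itself.

**Lemma 6.1 (Injectivity and Discrimination).** Let ℳ_d be a model of the theory. Suppose Γ ⊢ τ ≈ τ′, where each side is a universe, a boxed type or a function type. Then the two sides have the same form. Universes have the same level, boxed types have the same contextual type, and function types have ≈-related domains and codomains.

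*Proof.* Fix a well-formed context Ω. For a type τ in Ω, let |τ| be the set of its terms in Ω modulo ≡. This set depends only on the ≈-class of τ. Let |tm_ctx| be the set of LF contexts of that schema in Ω, up to renaming.

*Shapes.* We call a ∈ |⌈Ψ ⊢ tm⌉|

- an *application* if it contains some ⌈app M N⌉;
- an *abstraction* if it contains some ⌈lam λx.M⌉;
- a *variable* if it contains a box to which the theory's variable equation for the recursor applies;
- *opaque* otherwise.

Choose an environment for Ω in ℳ_d. By Theorem 5.2(1), a has a well-defined value, which is a finite tree. The first three shapes give values with different kinds of root, so they exclude each other. The components of an application or abstraction are unique modulo ≡ by Lemma 3.1(1), and their values are smaller. We may therefore define functions by recursion on shapes.

*Decorations.* A *tag* is a universe level, a contextual type in Ω, or a pair (α, β). In a pair, α is the ≈-class of a domain, and β maps |α| to ≈-classes of types. A *decoration of level k* of τ is a pair (h, R), where h is any tag and R assigns to each a ∈ |τ| a nonempty set R(a) ∈ V_k. We require no relation between h and τ, so every type has decorations at every level.

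*Interpretation.* An environment for Γ now has two parts. The first is a substitution θ from Γ into Ω, modulo ≡. The second gives, for each y:τ in Γ, an element of R_τ({θ}y), where R_τ belongs to the decoration that τ denotes. A term t : τ denotes an element of R_τ({θ}t). Types are interpreted as follows.

- U_k has tag k, and R(a) is the set of decorations of level k of a.
- ⌈T⌉ has tag {θ}T, and every R(a) is a fixed singleton. We use the same singleton for tm_ctx.
- (y:τ₁) ⇒ τ₂ has tag ({θ}τ₁, a ↦ {θ, a/y}τ₂). The set R(f) consists of the functions that send a ∈ |{θ}τ₁| and ξ ∈ R_{τ₁}(a) to an element of R_{τ₂}(f a). Here τ₂ is interpreted in the environment extended by (a, ξ).

All these sets are nonempty and lie in the required universes. Functions and applications denote abstraction and application in (a, ξ). A box denotes the element of the singleton.

The recursor is interpreted by recursion on the shape of its argument a. For an application, an abstraction or a variable, we interpret the corresponding branch. Its environment is extended by the components of a and by the recursive calls, paired with the elements already constructed for them. The result lies in the required set, because the recursor and the instantiated branch are equal in Ω. For opaque a, we apply a fixed choice function to the required nonempty set.

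*Soundness.* By induction on derivations, well-typed terms have denotations and equal terms have equal denotations. The β rule holds by substitution. The recursor equations, including (Var) if present, hold by the definition just given. Every other generating equation between computations is at a contextual type, where the sets are singletons. This covers all instances of E. The congruence rules hold because the clauses depend only on denotations and ≡-classes.

*Conclusion.* Take Ω = Γ and the identity substitution, with arbitrary elements for the variables. Then τ and τ′ have the same tag. This proves everything except the claim on codomains. For that claim, take Ω = Γ, y:τ₁ with the weakening substitution, and evaluate the second components of the two tags at y. ∎

**Lemma 6.2 (Subject Reduction).** Let ℳ_d be a model of the theory. If Γ ⊢ t : τ and t → t′ by a step of Sec. 4, then Γ ⊢ t ≡ t′ : τ. The same holds for LF terms.

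*Proof.* By inversion and congruence it suffices to consider redexes.

*Case* (fn y ⇒ t) s. By inversion, the function types annotating the function and the application are ≈-related. By Lemma 6.1, so are their domains and codomains. Congruence lets us give the application the annotation of the function, and then β applies.

*Case* ⌊⌈Φ ⊢ M⌉⌋_σ. By Lemma 6.1, the box and the closure carry the same contextual type, so the unboxing equation applies.

*Case* rec Ψ ⌈M⌉. By Lemma 6.1, M has type tm in Ψ. Inversion types its components, and the recursor equation applies. For lam M′ we first use η to replace M′ by λx.M′ x.

The LF β-redex is immediate, since LF types are simple. ∎

**Theorem 6.3 (Normalization and Subject Reduction).** If some ℳ_d is a model of a theory, then that theory satisfies (N).

*Proof.* By Corollary 5.3 and Lemma 6.2. ∎

The equations in this theorem need not be first-order, and E need not be recursively enumerable.

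For the converse we must evaluate programs in the presence of a parameter. Let Γ_q = (φ:tm_ctx, q:⌈φ ⊢# tm⌉). In Γ_q we read the symbol • in a tree as ⌊q⌋_{wk_φ}.

**Lemma 6.4 (Canonicity).** Let Γ be empty, Γ_e or Γ_q. Suppose Cocon# derives Γ; Ψ ⊢ M : tm, where Ψ has schema tm_ctx. Then it derives M ≡ N for some tree N. If Γ is empty, N does not contain •, and the statement also holds for Cocon.

*Proof.* We use ℳ_• and its extended reduction.

The only well-typed neutral computation in Γ is the parameter, if there is one. This follows by induction on neutral terms. By Lemma 6.1, the parameter can neither be applied nor be the argument of a recursor. Its closures are bare, so a recursor on them is not neutral.

Consequently every stuck closure is •, and its substitution is a weakening. Each extra step is then an instance of (Var), and none occurs when Γ is empty. Together with Lemma 6.2, this shows that all steps preserve definitional equality.

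By Theorem 5.2(3), M realizes some tree v. Induction on v along the four clauses of Sec. 5.2 now produces N. ∎

## 7 Validity in the Model Is Necessary

By Lemma 3.2, an equation and its encoding hold in the same models among 𝒮 and the ℳ_d. Moreover, the encoding is derivable from the equation. In the proofs below we therefore assume that equations have a type ⌈Ψ ⊢ tm⌉ with Ψ of schema tm_ctx.

An environment ρ in ℳ_• for a first-order equation determines a substitution θ_ρ into Γ_e: box each value, and read • as ⌊e⌋_·. This is well typed at parameter types too, because · is a weakening into every concrete context. The value of θ_ρ in ℳ_• is ρ.

**Theorem 7.1 (Pure Equations).** Let E be a set of pure equations. Then Cocon + E satisfies (N) if and only if E holds in ℳ_d for some closed term d. Otherwise some well-typed computation reduces forever.

*Proof.* Sufficiency is Theorem 6.3. For the converse, assume that no well-typed computation reduces forever. By Lemma 4.1 the theory does not collapse.

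Let P be the set of pairs of trees (⟦s⟧ρ, ⟦t⟧ρ), where s = t ranges over E and ρ over environments in ℳ_•. Since E is pure, {θ_ρ}s and {θ_ρ}t are equal to the boxes of these trees by unboxing and LF βη alone. So the two sides of each pair in P are derivably equal in Γ_e.

Let d be a closed term. Replacing • by d maps the environments of ℳ_• onto those of ℳ_d, and commutes with the evaluation of pure equations. Hence E holds in ℳ_d exactly when this replacement equates the sides of every disagreement of every pair in P.

By Lemma 3.1, each such disagreement is, up to symmetry, a derivable equation • ≡ N with N ≠ •. We exclude three cases.

*Case* N has a free variable x. Substitution gives [I/x]N ≡ • ≡ [J/x]N. At the position of x these trees have the disagreement (I, J), so the theory collapses.

In the remaining cases N has no free variables. Substituting I for the variables of the context then gives • ≡ N in the empty LF context.

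*Case* N contains •. Lemma 4.2 gives an infinite reduction.

*Case* Two different trees N and N′ without • occur. Then N ≡ N′, and the theory collapses by Lemma 3.1(3).

So at most one tree N occurs, and it is a closed term. Take d = N, or d = I if there is no disagreement. ∎

Equation (One) falls under the first case of this proof, and (Lam) under the second.

**Theorem 7.2 (First-order Equations).** Let E be a set of first-order equations. Then Cocon# + E satisfies (N) if and only if E holds in ℳ_•. Otherwise the theory collapses.

*Proof.* Sufficiency is Theorem 6.3. Suppose that ⟦s⟧ρ ≠ ⟦t⟧ρ in ℳ_• for some equation of E. By Lemma 6.4, Cocon# derives {θ_ρ}s ≡ ⌈N⌉ and {θ_ρ}t ≡ ⌈N′⌉ in Γ_e for some trees N and N′. By Theorem 5.2(1) for Cocon#, these trees are ⟦s⟧ρ and ⟦t⟧ρ, so they differ. The extended theory derives N ≡ N′. It collapses by Lemma 3.1(3), and (N) fails by Lemma 4.1. ∎

**Theorem 7.3 (Undecidability).** Suppose that a theory has only true equations and collapses. Then it is consistent, in the sense that no t satisfies y:U₀ ⊢ t : y, but its definitional equality is undecidable. This applies to Cocon + (One). It also applies to Cocon# + E for every set E of true first-order equations that does not hold in ℳ_•.

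*Proof.* For consistency, interpret y by the empty set in 𝒮.

Read a tree as the number of app nodes on its left spine. The recursor provides iteration on these numbers at every type, and app with its projections provides pairs. Hence all primitive recursive functions are definable. From a Turing machine Z we can thus compute a program h : ι ⇒ ι that returns ⌈J⌉ on m if Z halts within m steps, and ⌈I⌉ otherwise.

By large elimination, let H m be ⌈· ⊢# tm⌉ if h m is an application, and ι otherwise. Consider the judgment

  f : (m:ι) ⇒ H m  ⊢  ⌈I⌉ ≡ ⌈J⌉ : ι.

If Z halts, then f m has type ⌈· ⊢# tm⌉ for some closed m. Substituting it for e in the collapse derives the judgment. If Z does not halt, a constant function is an environment for f in 𝒮. Since I and J differ there, the judgment is not derivable. ∎

The criteria admit large classes of true equations.

**Corollary 7.4 (Equations That Can Be Added).**

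1. Call a first-order equation *open* if the contextual type of each of its unknowns has a context that begins with a context variable. Every true open equation holds in ℳ_•. All of them can be added at once, to Cocon or to Cocon#, preserving (N).
2. All true first-order equations without parameters can be added at once to Cocon, preserving (N).

*Proof.* (1) Let ρ be an environment in ℳ_•. Define a substitution θ into Γ_q as follows. It sends each context variable ψ to φ followed by the declarations of ρ(ψ). It sends every other variable to the box of its value, with ⌊q⌋_{wk_φ} for •. This is well typed because the equation is open. By Lemma 6.4, Cocon# equates {θ}s and {θ}t with the boxes of trees N and N′.

Interpret these equalities in 𝒮, with φ a context of one fresh variable and q that variable. The equation is true, so N and N′ have the same value. Since the variable is fresh, N = N′. Now interpret them in ℳ_•, with φ empty and q = •. There θ denotes ρ, so ⟦s⟧ρ = ⟦t⟧ρ. Theorem 6.3 gives (N).

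(2) In the absence of parameters, 𝒮 and ℳ_I have the same environments, and each is denoted by a closed substitution. By Lemma 6.4, each closed instance of either side is equal in Cocon to a boxed tree, which is its value in both models. So the equations hold in ℳ_I, and Theorem 6.3 applies. ∎

In particular, every true instance of (Sub) can be made definitional.

Part (2) fails for Cocon#. Let isvar return ⌈J⌉ on variables and ⌈I⌉ otherwise. The equation m:ι ⊢ isvar m = ⌈I⌉ says that no closed term is a variable. It is true, but it fails in ℳ_• at m = •.

**Corollary 7.5 (Greatest Extension).** Among the sets of first-order equations that preserve (N), there is a greatest one for Cocon#. There is no greatest one for Cocon.

*Proof.* For Cocon#, take all first-order equations that hold in ℳ_• and apply Theorem 7.2.

For Cocon and a closed term d, consider the true equation

  p:⌈x:tm ⊢# tm⌉ ⊢ ⌈· ⊢ ⌊p⌋_d⌉ = ⌈· ⊢ d⌉.

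It holds in ℳ_d, so it preserves (N). It also implies • ≡ d. Any theory containing the equations for both d = I and d = J therefore collapses. ∎

## 8 Related Work

**Cocon and its successors.** The calculus, its reduction and property (N) come from Pientka et al. [15, 16]. Hu, Pientka and Schöpp [10] give categorical semantics for variants of Cocon, and Hu and Pientka [9] develop a layered dependent theory with recursion on code. These works study a fixed definitional equality.

**Equations in conversion.** The closest earlier work is Coq Modulo Theory [18, 11], in particular the model of Wang and Barras [19]. Like them, we validate equations in sets and obtain termination from realizers. That method goes back to Altenkirch [2] and to Melliès and Werner [13]. Their results concern decidable first-order theories. Our equations may relate arbitrary programs over syntax with binders, and we also prove necessity. In return we give up decidability, which is central there and in Allais et al. [1]. Cockx et al. [3] obtain subject reduction for added rewrite rules from a confluence criterion, whereas our equations need no orientation.

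**Inhabited types and injectivity.** Models in which every type has a default element underlie the exceptional type theory of Pédrot and Tabareau [14]. Lemma 6.1 combines this idea with Coquand's gluing [4]. Coquand and Huber [5] prove injectivity of function types without normalization by a different, domain-theoretic argument.

**False hypotheses.** The mechanisms of Lemma 4.1 and Theorem 7.3 are folklore from extensional type theory and from the η-law of the empty type [12]. What we add is the exact identification of the equations that trigger them in Cocon. Lemma 4.2 is Yablo's argument [20], with LF contexts indexing the sentences. The variable branch, which gives • a canonical behaviour, comes from recursion over open terms in contextual type theory [6, 7].

## 9 Conclusion

We have determined how far the normalization theorem of Cocon extends under added equations in two settings: pure equations over Cocon, and first-order equations over Cocon#. In the second setting the limit is the theory of λ-terms with one hidden variable. It contains every true open equation, including the substitution lemmas, and any first-order equation outside it produces a looping term.

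We have no exact criterion for general first-order equations in the absence of (Var). We have not treated recursors over parameters or contexts, or dependently typed signatures. It also remains to determine which normalizing extensions, such as those by instances of (Sub), have decidable conversion.
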